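\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\IEEEoverridecommandlockouts
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE \bf Nash Equilibrium Seeking in Aggregate Games without Knowing
the Number of Players: An Almost Globally Convergent Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus protocols compute averages, whereas electricity prices depend on a sum. Distributed Nash seeking in aggregate games therefore relies on the number of players $N$, which is broadcast by a central agent or counted with the help of a leader or of identifiers. In this paper, it is shown that on a connected undirected graph none of these is needed, provided that a set of initial states of measure zero is excluded. Every player runs the same scalar differential equation, which has no parameter to tune, together with a local readout filter. From almost every initial state, all players obtain $N$ exactly after a finite time, and the final count tolerates small persistent disturbances. If an arbitrary initial state is perturbed once by independent uniform noise of size $\sigma$, then with high probability this time is polynomial in $N$ and logarithmic in $1/\sigma$ and in the size of the state. Consequently, a globally convergent seeking strategy that uses $N$ and has linear growth can be replaced by an almost globally convergent one that does not use $N$. An explicit strategy is given for energy consumption games with convex costs and an increasing price whose relative curvature has a known bound. It approaches the set of Nash equilibria, and converges exponentially if the price is convex. The exceptional set of initial states cannot be removed.
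\end{abstract}

\section{INTRODUCTION}
In price based demand response, the bill of each user depends on the total consumption of all users. Ye and Hu \cite{YeHu} modeled this interaction as an aggregate game and proposed to let the users estimate the total by neighboring communication, so that the energy provider need not supply it. One centralized task remains in their design: the provider must broadcast the number of users $N$ \cite[Remark 1 and Assumption 1]{YeHu}. A consensus protocol delivers the average consumption, and $N$ converts it into the total. A wrong value of $N$ moves the limit away from the Nash equilibrium. Moreover, the admissible gains depend on the size of the network.

It is natural to ask whether this last task can also be distributed. There is a classical reason to expect a negative answer. Identical agents that start from identical states behave in the same way on a ring of three nodes and on a ring of three million. In this paper, it is shown that the obstruction can be confined to a null set of initial states, and that a very simple time-invariant system moves away from this set in polynomial time.

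\textbf{Related Work:} Distributed algorithms for aggregate games (e.g., \cite{YeHu,Koshal,Bianchi}) use $N$ either to form the sum or to evaluate a player's influence on the average. The symmetry obstruction is due to Angluin \cite{Angluin}. Hendrickx, Olshevsky and Tsitsiklis \cite{HOT} showed that, in their model of deterministic anonymous automata, computable functions can depend only on the proportions of the input values. This excludes the sum and the size.

The known ways around the obstruction add a resource. With a designated leader or with identifiers, the size can be computed by consensus type dynamics \cite{Shames,Lee}, and a leader suffices even on dynamic networks \cite{DiLuna}. With random samples from a prescribed distribution, it can be estimated statistically \cite{Varagnolo,Deplano}. Randomized discrete algorithms can break symmetry \cite{Itai}, and can do so from an arbitrary state by drawing fresh random bits \cite{DIM}. Thus it is well known that randomness helps. The question here concerns the type of controller used in Nash seeking: a fixed finite-dimensional differential equation with no initialization step, no random input during operation, and a stable steady state. To the best of our knowledge, no such equation was known to count an anonymous network.

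The mechanism used below comes from physics. When rubber balloons are connected, one of them tends to take the air of the others \cite{Merritt}. The same coarsening occurs in discrete forward-backward diffusion of Perona--Malik type \cite{PM,EG}. For a one-dimensional lattice model of this kind, the instability of steady states with several concentrations was analyzed in \cite{WSS}. We use this mechanism on an arbitrary graph and tie its conserved quantity to $N$. The main difficulty is to bound the time. The system has $2^N-N-1$ unstable equilibria, and randomly initialized gradient methods can need exponential time to pass a chain of saddle points \cite{Du}.

The main contributions are as follows.
\begin{itemize}
\item A counter with two states and one transmitted scalar per player is proposed. On every connected undirected graph, it finds $N$ from almost every initial state (Theorem \ref{th_count}). No anonymous strategy can find the Nash equilibrium from every initial state on all such graphs (Theorem \ref{th_limits}).
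\item The counting time is proved to be polynomial outside an exponentially small set of initial states. The proof rests on a signed $\ell_1$ distance that does not decrease between drop-outs. It shows that a slow trajectory is almost determined by the times at which players drop out of the competition, and that there are too few such times for slow trajectories to fill much volume.
\item The counter removes $N$ from any globally convergent strategy with linear growth (Corollary \ref{co_transfer}). An explicit design is given for convex energy consumption games, allowing multiple equilibria, box constraints and stubborn players (Theorem \ref{th_game}).
\end{itemize}

Section \ref{s_pre} collects preliminaries and Section \ref{s_model} formulates the problem. The counter is analyzed in Section \ref{s_count} and applied to Nash seeking in Section \ref{s_game}. Section \ref{s_ex} gives an example, and Section \ref{s_con} concludes.

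\section{Preliminaries and Notations}\label{s_pre}
The Euclidean and $\ell_1$ norms are denoted by $\|\cdot\|$ and $\|\cdot\|_1$, and $\one$ is the vector of ones. For $x\in\RR^N$, let $\osc(x)=\max_ix_i-\min_ix_i$. Scalar functions act on vectors componentwise, and $\sgn(0)=0$. Measure means Lebesgue measure. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants.

Consider a connected undirected graph with $N\ge2$ nodes, neighbor sets $\mathcal N_i$ and diameter $d$. Its Laplacian is defined by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. For every $x\in\RR^N$,
\begin{equation}\label{e_graph}
x^TLx\ge \osc(x)^2/d,\qquad \sgn(x)^TLx\ge0 .
\end{equation}
The first inequality is the Cauchy--Schwarz inequality along a shortest path between two extreme nodes. The second holds because each edge contributes $(\sgn x_i-\sgn x_j)(x_i-x_j)\ge0$.

A unit vector orthogonal to $\one$ has oscillation at least $N^{-1/2}$, so the smallest positive eigenvalue of $L$ satisfies $\lambda_2\ge N^{-2}$. Also $\|L\|\le N$. Since the kernel of $L$ is spanned by $\one$, every proper subset of its rows is linearly independent.

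\section{System Model and Problem Formulation}\label{s_model}
The market model is that of \cite{YeHu}. User $i$ chooses a consumption $l_i\in X_i=[l_i^{\min},l_i^{\max}]\subset[0,\infty)$ and has the cost
\begin{equation}\label{e_cost}
C_i=V_i(l_i)+P(\bar l)\,l_i,\qquad \bar l=\textstyle\sum_{j=1}^Nl_j,
\end{equation}
where $V_i$ is the curtailment cost and $P$ is the public pricing function. A Nash equilibrium is a profile at which no user can lower its cost by changing only its own consumption. A stubborn user has $l_i^{\min}=l_i^{\max}$.

\begin{Assumption}\label{a_graph}
The $N\ge2$ users communicate over a connected undirected graph. They know neither $N$ nor any bound on it.
\end{Assumption}

\begin{Definition}
\emph{(Anonymous strategy)} An anonymous strategy is a system
\begin{equation}\label{e_anon}
\dot x_i=f_i\Big(x_i,\sum_{j\in\mathcal N_i}h(x_i,x_j)\Big),\qquad l_i=g_i(x_i),
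\end{equation}
with states of a fixed finite dimension and locally Lipschitz $f_i,g_i,h$. These functions do not depend on $N$ or on the graph, and $f_i,g_i$ depend on $i$ only through $V_i$ and $X_i$.
\end{Definition}

\begin{Problem}\label{p_main}
Under Assumption \ref{a_graph}, design an anonymous strategy that drives the actions to the Nash equilibria from as many initial states as possible.
\end{Problem}

The following consequences of the symmetry argument of \cite{Angluin} show what can be asked for.

\begin{Theorem}\label{th_limits}
Let all users have $V_i(l)=(l-1)^2$ and $X_i=[0,1]$, let $P(s)=s$, and let the graph be a ring with $N\ge3$ nodes. Fix an anonymous strategy and a state $x^0$.
\begin{enumerate}
\item From $x_1(0)=\dots=x_N(0)=x^0$, the actions converge to the Nash equilibrium for at most one $N$.
\item Suppose that on each ring the actions depend continuously on the initial state, uniformly in $t\ge0$. Then they converge to the Nash equilibrium from almost every initial state for at most one $N$.
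\item Suppose that $f_i,g_i,h$ are globally Lipschitz. If on both rings $N=3,4$ some trajectory with $\max_i\|x_i(0)-x^0\|\le\sigma$ has all actions within $1/100$ of the equilibrium at time $t$, then $t\ge A^{-1}\ln(1/(100A\sigma))$. Here $A>0$ depends only on the strategy.
\end{enumerate}
\end{Theorem}
\begin{Proof}
The unique equilibrium is $l_i=2/(N+3)$. From the symmetric initial state, every user follows $\dot x=f_i(x,2h(x,x))$, which does not involve $N$. This proves 1). In 2), the set of successful initial states is closed. If it has full measure, it contains the symmetric state, and 1) applies. In 3), Gronwall's inequality keeps the actions on both rings within $A\sigma\exp(At)$ of the same symmetric trajectory. Hence $2A\sigma\exp(At)\ge\frac13-\frac27-\frac2{100}>\frac2{100}$.
\end{Proof}

\begin{Remark}
Part 2) excludes closed loops that are nonexpansive with a Lipschitz output, such as those obtained from monotone operators. A solution of Problem \ref{p_main} has to contain an instability.
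\end{Remark}

\section{Counter Design and Analysis}\label{s_count}
\subsection{Counter Design}
Define the $1$-Lipschitz function
\begin{equation}
\mu(m)=\begin{cases}m,& m\le1,\\ 1/m,& m>1.\end{cases}
\end{equation}
Player $i$ transmits a scalar $\phi_i$, called its phase, and runs
\begin{subequations}\label{e_counter}
\begin{align}
\dot\phi_i&=p_i,\qquad p_i=\mu\Big(2+\sum_{j\in\mathcal N_i}(\phi_j-\phi_i)\Big),\label{e_phase}\\
\dot z_i&=1-2|p_i|z_i .\label{e_read}
\end{align}
\end{subequations}
Its estimate of $N$ is the integer nearest to $z_i$. Solutions exist for all $t\ge0$, and $|z_i(t)|\le|z_i(0)|+t$. The \emph{counting time} $T_c\in[0,\infty]$ is the first time from which $|z_i-N|\le1/3$ holds for all $i$ forever.

Let $m=2\cdot\one-L\phi$. Whatever the initial phases are,
\begin{equation}\label{e_mass}
\dot m=-Lp,\qquad p=\mu(m),\qquad \one^Tm=2N .
\end{equation}
We call $m_i$ the mass and $p_i$ the pressure of player $i$. Masses may be negative. The players in $S=\{i:m_i>1\}$ are called \emph{candidates}. There is always at least one, since the mean mass is $2$. A candidate that gains mass lowers its pressure and attracts more mass.

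For $1\le k\le N$, let
\begin{equation}
M_k=\big(N+\sqrt{N^2-k(N-k)}\big)/k
\end{equation}
be the largest root of $kM+(N-k)/M=2N$. Then
\begin{equation}\label{e_Mk}
\max\{2,N/k\}\le M_k\le 2N/k,
\end{equation}
where $M_k\ge2$ follows from $2k+(N-k)/2\le2N$. For a set $S$ of size $k$, let $m^S$ have the entries $M_k$ on $S$ and $1/M_k$ elsewhere. All its pressures are equal, so it is an equilibrium of \eqref{e_mass}. With a single candidate, the common pressure is $p^*=1/M_1$, and the steady state of \eqref{e_read} is
\begin{equation}\label{e_zstar}
z^*=\tfrac12\big(N+\sqrt{N^2-N+1}\big)\in\big(N-\tfrac14,\,N\big].
\end{equation}

\begin{Theorem}\label{th_count}
Suppose that Assumption \ref{a_graph} holds.
\begin{enumerate}
\item There is an open set $\mathcal G\subset\RR^N$, whose complement has measure zero, with the following property. If $\phi(0)\in\mathcal G$ and $z(0)$ is arbitrary, then $m(t)$ converges exponentially to one of the $N$ points $m^{\{i\}}$, and $T_c<\infty$.
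\item Let $\rho\ge1$ and $0<\epsilon<1$. For all $\phi(0)$ in the ball $\|\phi\|\le\rho$ outside a set of measure at most $\epsilon$, and all $z(0)\in[-\rho,\rho]^N$,
\begin{equation}\label{e_time}
T_c\le cN^2d\ln(2N)\Big(N\ln(2N\rho)+\ln\frac1\epsilon\Big).
\end{equation}
\item Every trajectory in 1) enters a set on which $|z_i-N|\le1/3$ for all $i$. This set remains invariant when \eqref{e_phase} is replaced by $\dot\phi_i=p_i+u_i(t)$ with measurable $|u_i(t)|\le1/(300N^4)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{r_smooth}
Take any initial phases of norm at most $\rho$ and add independent noise, uniform on $[0,\sigma]$ with $\sigma\le1$. Apply 2) with radius $\rho+\sqrt N$ and $\epsilon=\alpha\sigma^N$. With probability at least $1-\alpha$,
\[
T_c=O\Big(N^2d\ln(2N)\Big(N\ln\frac{2N\rho}{\sigma}+\ln\frac1\alpha\Big)\Big).
\]
\end{Remark}

The next three subsections prove the theorem. Throughout, $\omega=\osc(p)$, and $B$ is any number with $\|m(0)\|_1\le B$. Note that $B\ge2N$.

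\subsection{Approach to the Equilibria}
\begin{Lemma}\label{l_basic}
Along \eqref{e_mass}, $\omega\le B$ and $|\dot m_i|\le NB$. A player that is not a candidate never becomes one.
\end{Lemma}
\begin{Proof}
Since $\sgn m=\sgn p$, \eqref{e_graph} gives $\frac{d}{dt}\|m\|_1=-\sgn(p)^TLp\le0$ almost everywhere. Hence $\|p\|_1\le\|m\|_1\le B$, which yields both bounds. All pressures are at most $1$, so $m_i>1$ implies $\dot m_i\le N(1-1/m_i)\le N(m_i-1)$. By Gronwall's inequality, $\max\{m_i-1,0\}$ stays zero once it is zero.
\end{Proof}

Let $F$ be an antiderivative of $\mu$ and $E(m)=\sum_iF(m_i)$. By \eqref{e_graph},
\begin{equation}\label{e_diss}
\dot E=-p^TLp\le-\omega^2/d .
\end{equation}
For a state with candidate set $S$, define $e=E(m)-E(m^S)$. With $k=|S|$, the equality of the total masses gives
\begin{equation}\label{e_gap}
e=\sum_{i=1}^N\int_{m_i^S}^{m_i}\big(\mu(y)-1/M_k\big)\,dy .
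\end{equation}

\begin{Lemma}\label{l_error}
Let $\one^Tm=2N$, and let $S$ be the candidate set of $m$, with $k=|S|$. Then $|p_i-1/M_k|\le2\omega$ for all $i$, and
\[
\|m-m^S\|_1\le\frac{18N^2}{k}\,\omega,\qquad |e|\le\frac{36N^2}{k}\,\omega^2 .
\]
\end{Lemma}
\begin{Proof}
Let $M$ be the mean mass of the candidates. The other masses are at most $1$, so $M\ge2$, and $MM_k\ge2N/k$ by \eqref{e_Mk}. The number $1/M$ lies between the smallest and the largest pressure of a candidate, so $|p_i-1/M|\le\omega$ for all $i$. From $2N=kM+\sum_{i\notin S}p_i$ we obtain
\begin{align*}
N\omega&\ge\Big|kM+\frac{N-k}{M}-2N\Big|\\
&=|M-M_k|\Big(k-\frac{N-k}{MM_k}\Big)\ge\frac k2|M-M_k| .
\end{align*}
Thus $|1/M-1/M_k|\le\omega$, which proves the first claim. It also follows that $kM\le2N(1+\omega)$.

The players outside $S$ contribute at most $2N\omega$ to $\|m-m^S\|_1$. For a candidate, $|m_i-M_k|=m_iM_k|p_i-1/M_k|$. If $\omega\le1$, the candidates therefore contribute at most $2\omega\,kMM_k\le16N^2\omega/k$. If $\omega>1$, they contribute at most $kM+kM_k\le6N\omega$. This proves the second claim.

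Finally, $m_i$ and $m_i^S$ lie on the same monotone branch of $\mu$. Each integrand in \eqref{e_gap} is therefore at most $2\omega$ in absolute value, and the third claim follows.
\end{Proof}

\begin{Lemma}\label{l_visit}
Let $0<\eta<1/2$ and
\begin{equation}\label{e_T}
T=1+288N^2d\,(1+\ln N)\ln(378N^3B/\eta).
\end{equation}
There is a multiple $t^*\in[0,T]$ of $1/(2N)$ such that $\|m(t^*)-m^{S}\|_1\le\eta$, where $S$ is the candidate set at time $t^*$.
\end{Lemma}
\begin{Proof}
Put $w=\eta/(54N^2)$. Consider a time interval on which $\omega>w$ and the candidate set is constant, of size $k$. By \eqref{e_diss} and Lemma \ref{l_error},
\[
\dot e\le-\frac{k}{72N^2d}\,(|e|+w^2),\qquad |e|\le36N^2B^2 .
\]
The length of the interval is therefore at most
\[
\frac{144N^2d}{k}\ln\Big(1+\frac{36N^2B^2}{w^2}\Big)\le\frac{288N^2d}{k}\ln\frac{7NB}{w}.
\]
By Lemma \ref{l_basic}, each size $k$ occurs on at most one time interval. Summing over $k$ shows that $\omega\le w$ at some time $t\le T-1$. At that time, $\|m-m^S\|_1\le\eta/3$ for the current candidate set $S$.

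The vector field in \eqref{e_mass} is $2N$-Lipschitz in $\ell_1$ and vanishes at $m^S$. At the next multiple of $1/(2N)$, the distance is thus at most $\exp(1)\eta/3\le\eta$. The candidate set is still $S$, because the entries of $m^S$ are at least $2$ or at most $1/2$.
\end{Proof}

\subsection{Few Trajectories Keep Two Candidates}
The \emph{drop-out time} $\tau_i$ of an initial candidate is the first time at which $m_i=1$. The next lemma is a signed version of the $\ell_1$ contraction principle for conservation laws and nonlinear diffusions (cf.\ \cite{Kruzhkov}).

\begin{Lemma}\label{l_compare}
Let $m$ and $\tilde m$ be solutions of \eqref{e_mass} with initial $\ell_1$ norms at most $B$. Suppose that both have the candidate set $S_0$ at time $0$ and the candidate set $S$ at time $t^*$. Suppose also that $m_i(0)=\tilde m_i(0)$ for $i\notin S_0$, and that $|\tau_i-\tilde\tau_i|\le\eta$ for $i\in S_0\setminus S$. Then
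\[
\|m(0)-\tilde m(0)\|_1\le\|m(t^*)-\tilde m(t^*)\|_1+4N^3B\eta .
\]
\end{Lemma}
\begin{Proof}
Let $\Delta=m-\tilde m$ and $q=\mu(m)-\mu(\tilde m)$, so that $\dot\Delta=-Lq$. Set $\theta_i(t)=1$ if $i$ is a candidate in both solutions, $\theta_i(t)=-1$ if it is a candidate in neither, and $\theta_i(t)=0$ otherwise. Define
\[
W(t)=\sum_{i=1}^N\theta_i(t)\,|\Delta_i(t)| .
\]
Then $W(0)=\|\Delta(0)\|_1$ and $W(t^*)\le\|\Delta(t^*)\|_1$.

The function $\mu$ is strictly decreasing on $(1,\infty)$ and strictly increasing on $(-\infty,1]$. Hence $\theta_i\sgn\Delta_i=-\sgn q_i$ whenever $\theta_i\ne0$. At almost every time at which no $\theta_i$ vanishes,
\[
\dot W=\sgn(q)^TLq\ge0
\]
by \eqref{e_graph}. The remaining times in $[0,t^*]$ have total length at most $N\eta$. Almost everywhere on them, $|\dot W|\le2N^2B$ by Lemma \ref{l_basic}.

It remains to bound the jumps of $W$. For $i\in S_0\setminus S$, the coefficient $\theta_i$ decreases by one at each of $\tau_i$ and $\tilde\tau_i$. At such a time, one of the two masses equals $1$ and the other is within $NB\eta$ of $1$. The jumps thus total at most $2N^2B\eta$. Altogether, $W(t^*)\ge W(0)-2N^3B\eta-2N^2B\eta$.
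\end{Proof}

\begin{Lemma}\label{l_elect}
Let $\rho\ge1$, $B=3N^2\rho$ and $0<\eta<1/2$, and let $T$ be given by \eqref{e_T}. The set of $\phi(0)$ with $\|\phi(0)\|\le\rho$ for which two or more candidates remain at time $T$ has measure at most $(2N\rho)^{c_1N}\sqrt\eta$, where $c_1\ge1$.
\end{Lemma}
\begin{Proof}
Call these initial states slow. They form a Borel set and satisfy $\|m(0)\|_1\le2N+N^{3/2}\rho\le B$. Fix the initial candidate set $S_0$, of size $k\ge2$, and consider only the slow states with this set. The subspace
\[
U=\{\phi:(L\phi)_i=0\text{ for all }i\notin S_0\}
\]
has dimension $k$ and contains $\one$. On each translate of $U$, the masses outside $S_0$ are constant.

For each slow state, choose $t^*$ and $S$ as in Lemma \ref{l_visit}, and attach the label
\[
\big(t^*,\ S,\ (\lfloor\tau_i/\eta\rfloor)_{i\in S_0\setminus S}\big).
\]
Since the state is slow, $|S|\ge2$. The label therefore contains at most $k-2$ drop-out times, and the number of labels is at most
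\begin{equation}\label{e_labels}
3NT\cdot2^N\,(2T/\eta)^{k-2}.
\end{equation}

Take two slow states $\phi,\tilde\phi$ with the same label in the same translate of $U$. At time $t^*$, both mass vectors are within $\eta$ of $m^S$. Lemma \ref{l_compare} gives
\[
\|L(\phi-\tilde\phi)\|_1\le2\eta+4N^3B\eta\le5N^3B\eta .
\]
As $\lambda_2\ge N^{-2}$, the component of $\phi-\tilde\phi$ orthogonal to $\one$ has norm at most $5N^5B\eta$. Within one translate, the states with a given label thus lie in a set of $k$-dimensional measure at most
\begin{equation}\label{e_class}
2\rho\,(10N^5B\eta)^{k-1}.
\end{equation}

In the product of \eqref{e_labels} and \eqref{e_class}, one factor $\eta$ survives. Integration over the translates of $U$ contributes at most $(2\rho)^{N-k}$, and there are at most $2^N$ choices of $S_0$. Hence the slow states have measure at most $(2N\rho)^{c_2N}T^N\eta$. Finally,
\[
T\le(2N\rho)^{c_3}\ln(1/\eta)\le(2N\rho)^{c_3}\,2N\eta^{-1/(2N)},
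\]
which gives the stated bound.
\end{Proof}

\subsection{Convergence with a Single Candidate}
\begin{Lemma}\label{l_single}
If there is exactly one candidate, then
\[
\max_i|p_i-p^*|^2\le4e\le8N\omega^2 .
\]
Consequently, $\dot e\le-e/(2Nd)$ from then on.
\end{Lemma}
\begin{Proof}
Let $j$ be the candidate, $\Delta=m-m^{\{j\}}$ and $\Sigma=\sum_{i\ne j}\Delta_i^2$. Then $\Delta_j^2\le(N-1)\Sigma$, and both $m_j$ and $M_1$ are at least $N$. By \eqref{e_gap},
\[
e=\frac\Sigma2+\Big(\ln\frac{m_j}{M_1}-\frac{\Delta_j}{M_1}\Big).
\]
By Taylor's formula, the bracket lies in $[-\Delta_j^2/(2N^2),0]$. Hence $\Sigma/4\le e\le\Sigma/2$. For $i\ne j$ we have $p_i-p^*=\Delta_i$, while $|p_j-p^*|\le|\Delta_j|/N^2\le\sqrt\Sigma$. This proves the first inequality. Lemma \ref{l_error} gives $\Sigma\le4N\omega^2$, which proves the second. The candidate set cannot change any more, so the last claim follows from \eqref{e_diss}.
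\end{Proof}

\medskip
\noindent\emph{Proof of Theorem \ref{th_count}:}
Let $\mathcal G$ be the set of $\phi(0)$ for which only one candidate remains after some finite time. Letting $\eta\to0$ in Lemma \ref{l_elect} for each $\rho$ shows that its complement has measure zero. On $\mathcal G$, Lemmas \ref{l_error} and \ref{l_single} give exponential convergence of $m$ to some $m^{\{j\}}$. In particular, all masses but one are eventually strictly below $1$. So $\mathcal G$ is open, by continuous dependence on the initial state.

Suppose that one candidate remains at time $t_1$, and put $\bar e=(200N^2)^{-2}$. By Lemma \ref{l_single}, $e\le\bar e$ from the time
\[
t_2=t_1+2Nd\ln(2NB^2/\bar e)
\]
on. Then $|p_i-p^*|\le1/(100N^2)$, and in particular $2p_i\ge1/(2N)$. Since $\dot z_i=-2p_i(z_i-z^*)-2(p_i-p^*)z^*$, it follows that
\begin{equation}\label{e_z}
\frac{d}{dt}|z_i-z^*|\le-\frac1{2N}\Big(|z_i-z^*|-\frac1{25}\Big)
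\end{equation}
almost everywhere. Thus $|z_i-z^*|\le2/25$ from the time
\[
t_3=t_2+2N\ln\big(25(\max_i|z_i(0)|+t_2+N)\big)
\]
on. By \eqref{e_zstar} and $\frac14+\frac2{25}<\frac13$, we get $T_c\le t_3$. This proves 1).

For 2), apply Lemma \ref{l_elect} with $\eta=\epsilon^2(2N\rho)^{-2c_1N}$. Outside a set of measure at most $\epsilon$, we may take $t_1=T$. Then $T$, $t_2$ and $t_3$ are all bounded as in \eqref{e_time}.

For 3), take the set of states with one candidate, $e\le\bar e$, and $|z_i-z^*|\le2/25$ for all $i$. On this set, the candidate has mass at least $N$ and the other masses are below $0.51$. Hence the candidate set is constant near each of its points. With the disturbance, $\dot m=-L(p+u)$, so
\[
\dot e\le-\tfrac12p^TLp+\tfrac12u^TLu\le-\frac{e}{4Nd}+\frac{N^2}{2(300N^4)^2}.
\]
The right-hand side is negative for $e\ge\bar e$, because $d<N$. Inequality \eqref{e_z} is unchanged. The set is therefore invariant. \hfill$\Box$

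\begin{Remark}
Generic initial values could be stored and used as identifiers. Such a memory is only neutrally stable, and an arbitrarily small persistent disturbance can make two identifiers coincide. In contrast, the limit of \eqref{e_counter} retains nothing of the initial state except the winner and a common phase, and part 3) holds.
\end{Remark}

\begin{Remark}
Like synchronized clocks, the phases eventually advance at a common rate $p^*$, and only their differences are used. If bounded states are required, each player can instead keep one variable per link, with $\dot y_{ij}=(p_j-p_i)/2$ and $m_i=2+\sum_{j\in\mathcal N_i}(y_{ij}-y_{ji})$. This again yields \eqref{e_mass}, and the map $y\mapsto m$ is onto the hyperplane $\one^Tm=2N$. Hence $y$ converges and $T_c<\infty$ for almost every $y(0)$. The price is that messages become specific to links.
\end{Remark}

\subsection{Changing Networks}
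\begin{Corollary}\label{co_change}
Suppose that the changes of the network do not depend on the states.
\begin{enumerate}
\item Let users and links be added or removed finitely many times, and let the final network satisfy Assumption \ref{a_graph}. If the users draw their first phases independently from distributions with densities, then \eqref{e_counter} finds the final size with probability one, without any restart.
\item Let the graph on $N$ fixed users switch among connected undirected graphs, finitely often in each bounded interval. Let the players set $m(0)=2\cdot\one-L(0)\phi(0)$, and then integrate $\dot m=-L(t)\mu(m)$ and \eqref{e_read}. Then parts 1) and 2) of Theorem \ref{th_count} hold with $d=N-1$. The exceptional sets may depend on the switching signal.
\end{enumerate}
\end{Corollary}
\begin{Proof}
In 1), the flow of \eqref{e_phase} over a finite time is bi-Lipschitz on any graph, so it maps distributions with densities to distributions with densities. The same holds for deleting a coordinate and for adding an independent one with a density. After the last change, $\phi\in\mathcal G$ with probability one.

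In 2), neither $E$ nor the points $m^S$ depend on the graph. Lemmas \ref{l_basic}--\ref{l_compare} and \ref{l_single} use the graph only through inequalities that hold at each instant. The proof of Lemma \ref{l_elect} applies with $L(0)$ in place of $L$.
\end{Proof}

\section{Nash Equilibrium Seeking with an Unknown Number of Players}\label{s_game}
\subsection{Removing $N$ from a Given Strategy}
Suppose that for each assumed size $n\ge1$ a strategy of the form \eqref{e_anon} is given, with right-hand sides $f_i^{(n)}$. The state dimension, $h$ and $g_i$ are the same for all $n$, but all gains may depend on $n$. Since $\lambda_2\ge N^{-2}$, this includes gains that require a lower bound on the connectivity.

Let $\chi$ be a Lipschitz function that equals $1$ on $[-\frac13,\frac13]$ and $0$ outside $(-\frac12,\frac12)$. Let player $i$ run \eqref{e_counter} and
\begin{equation}\label{e_transfer}
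\dot x_i=\sum_{n\ge1}\chi(z_i-n)\,f_i^{(n)}\Big(x_i,\sum_{j\in\mathcal N_i}h(x_i,x_j)\Big).
\end{equation}
This is an anonymous strategy.

\begin{Corollary}\label{co_transfer}
Suppose that Assumption \ref{a_graph} holds, and that $h$ and each $f_i^{(n)}$ grow at most linearly. If the strategy with $n=N$ drives the actions to the Nash equilibria from every initial state, then \eqref{e_counter}, \eqref{e_transfer} does so whenever $\phi(0)\in\mathcal G$, for all $z(0)$ and $x(0)$.
\end{Corollary}
\begin{Proof}
On a bounded time interval, $z$ is bounded, so only finitely many terms of \eqref{e_transfer} are active. Linear growth then excludes finite escape. For $t\ge T_c$, \eqref{e_transfer} is exactly the strategy with $n=N$.
\end{Proof}

\subsection{The General Energy Consumption Game}
\begin{Assumption}\label{a_game}
Each $V_i$ is convex and continuous on $X_i$, and each $C_i$ is convex in $l_i$ when the other actions are fixed. The price $P$ is twice continuously differentiable on $\RR$ with $P'>0$. The users know a common constant $\Lambda$ such that $1+l_i^{\max}|P''|/P'\le\Lambda$ on $\RR$ for all $i$.
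\end{Assumption}

Neither monotonicity of the game nor uniqueness of its equilibrium is assumed. For a linear price, one can take $\Lambda=1$.

The strategy below combines the counter with two standard tools. One is the proportional-integral consensus protocol \cite{Freeman}, which is also used in \cite{YeHu}. The other is the backward reply of Cournot theory \cite{Novshek,Cornes},
\begin{equation}\label{e_reply}
R_i(s)=\arg\min_{l\in X_i}\big\{V_i(l)+P(s)\,l+\tfrac12P'(s)\,l^2\big\}.
\end{equation}

\begin{Lemma}\label{l_reply}
Under Assumption \ref{a_game}, $R_i$ is $\Lambda$-Lipschitz. It is nonincreasing if $P$ is convex. The Nash equilibria are exactly the profiles $(R_i(s))_{i=1}^N$ for which $s$ is a zero of $G(s)=s-\sum_iR_i(s)$.
\end{Lemma}
\begin{Proof}
Let $l=R_i(s)$ and $\tilde l=R_i(\tilde s)$. Adding the two optimality conditions gives
\[
P'(s)(l-\tilde l)^2\le(\tilde l-l)\int_{\tilde s}^{s}\big(P'(y)+\tilde lP''(y)\big)\,dy .
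\]
Letting $\tilde s\to s$ bounds the pointwise Lipschitz constant by $\Lambda$ everywhere, which proves the first claim. If $P$ is convex and $s>\tilde s$, the integral is positive, so $l\le\tilde l$.

By convexity, $l_i$ is a best response if and only if $-P(\bar l)-l_iP'(\bar l)$ is a subgradient at $l_i$ of $V_i$ restricted to $X_i$. This is the optimality condition of \eqref{e_reply} at $s=\bar l$, which proves the last claim.
\end{Proof}

Let $r:\RR\to[1,\infty)$ be Lipschitz, with $r(z)=n$ whenever $|z-n|\le1/3$ for an integer $n\ge1$. Player $i$ runs \eqref{e_counter}, sets
\[
n_i=r(z_i),\quad \delta_i=\frac1{12n_i^2(1+\Lambda n_i)},\quad l_i=R_i(D_i),
\]
and updates its estimate $D_i$ of the total consumption by
\begin{subequations}\label{e_seek}
\begin{align}
\dot D_i&=\delta_i(n_il_i-D_i)-\sum_{j\in\mathcal N_i}(D_i-D_j+\kappa_i-\kappa_j),\\
\dot\kappa_i&=\sum_{j\in\mathcal N_i}(D_i-D_j).
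\end{align}
\end{subequations}
This anonymous strategy has four states per player, and its actions are feasible at all times.

\begin{Theorem}\label{th_game}
Suppose that Assumptions \ref{a_graph} and \ref{a_game} hold. Let $\phi(0)\in\mathcal G$, and let $z(0)$, $D(0)$, $\kappa(0)$ be arbitrary. Then the distance from $l(t)$ to the set of Nash equilibria tends to zero. If the equilibria are isolated, $l(t)$ converges to one of them. If $P$ is convex, the equilibrium $l^*$ is unique, and
\[
\|l(t)-l^*\|=O\big(\exp(-\delta t/4)\big),\quad \delta=\frac1{12N^2(1+\Lambda N)},
\]
where the implied constant depends on the trajectory.
\end{Theorem}
\begin{Proof}
Along \eqref{e_seek}, $\frac12\frac{d}{dt}(\|D\|^2+\|\kappa\|^2)\le\|l\|\,\|D\|$ and $l$ is bounded, so the solution exists for all $t\ge0$. For $t\ge T_c$ we have $n_i=N$ and $\delta_i=\delta$. From now on, dots denote derivatives with respect to $\delta t$.

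Put $K=1+\Lambda N$ and $\psi_i(D)=D_i-NR_i(D_i)$. The map $\psi$ is $K$-Lipschitz, $\lambda_2/\delta\ge12K$, and
\[
\dot D=-\psi(D)-\delta^{-1}L(D+\kappa),\qquad\dot\kappa=\delta^{-1}LD .
\]
Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and let $L^+$ be the pseudoinverse of $L$. Define
\begin{gather*}
s=\one^TD/N,\quad u=\Pi D,\quad v=\Pi\kappa+\delta L^+\psi(s\one),\\
\xi=\psi(D)-\psi(s\one),\\
y=(\|u\|^2+\|v\|^2)^{1/2},\quad\vartheta=\sqrt N\,|\dot s| .
\end{gather*}
Then, almost everywhere,
\begin{align*}
\dot s&=-G(s)-\one^T\xi/N,\\
\dot u&=-\delta^{-1}L(u+v)-\Pi\xi,\\
\dot v&=\delta^{-1}Lu+\zeta,
\end{align*}
where $\|\xi\|\le Ky$ and $\|\zeta\|\le\delta K\vartheta/\lambda_2\le\vartheta/12$.

The form $Q=\|u\|^2+u^Tv+\|v\|^2$ lies between $y^2/2$ and $3y^2/2$, and
\begin{align*}
\dot Q&=-\delta^{-1}(u^TLu+u^TLv+v^TLv)\\
&\quad-(2u+v)^T\xi+(2v+u)^T\zeta\\
&\le-6Ky^2+3y(Ky+\vartheta/12).
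\end{align*}
Since the $R_i$ are bounded, $G$ has a coercive antiderivative $\Phi$, which we normalize to have minimum $0$. Moreover,
\[
NG(s)\dot s=-\vartheta^2-\dot s\,\one^T\xi\le-\vartheta^2+K\vartheta y .
\]
Hence $H=N\Phi(s)+KQ$ satisfies
\begin{equation}\label{e_H}
\dot H\le-\vartheta^2+\tfrac54K\vartheta y-3K^2y^2\le-\tfrac12\vartheta^2-2K^2y^2 .
\end{equation}

It follows that $(D,\Pi\kappa)$ is bounded, and that $\vartheta$ and $y$ are square integrable and Lipschitz in time. Both tend to zero by Barbalat's lemma. Thus $G(s)\to0$ and $D-s\one\to0$, and the first claim follows from Lemma \ref{l_reply}. If the equilibria are isolated, $G$ has finitely many zeros, and $s$ converges to one of them.

If $P$ is convex, $G$ has slope at least $1$. It then has a unique zero $s^*$, and $(s-s^*)^2/2\le\Phi(s)\le G(s)^2/2$. Since $\sqrt N|G(s)|\le\vartheta+Ky$, we obtain $H\le\vartheta^2+\frac52K^2y^2$. So \eqref{e_H} gives $\dot H\le-H/2$. Finally, $\|l-l^*\|^2\le\Lambda^2\|D-s^*\one\|^2\le2\Lambda^2H$.
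\end{Proof}

\subsection{HVAC Systems and Stubborn Players}
For the heating, ventilation and air conditioning (HVAC) model used in \cite{YeHu}, $V_i(l)=w_i(l-\hat l_i)^2$ with $w_i>0$, and $P(s)=as+p_0$. For $a>0$, $R_i(s)$ is the projection of $(2w_i\hat l_i-p_0-as)/(2w_i+a)$ onto $X_i$.

\begin{Corollary}
Consider the HVAC game with $a>0$ under Assumption \ref{a_graph}. From almost every initial state, the strategy \eqref{e_counter}, \eqref{e_seek} with $\Lambda=1$ drives the actions exponentially to the Nash equilibrium. Constraints may be active, and any number of users may be stubborn, provided that they run the protocol.
\end{Corollary}
\begin{Proof}
Assumption \ref{a_game} holds with $\Lambda=1$, the price is convex, and $X_i$ may be a single point. Theorem \ref{th_game} applies.
\end{Proof}

\section{Numerical Examples}\label{s_ex}
The numbers below are computed from the closed-form expressions above, not by simulation. Take the five users of \cite{YeHu}, with $w_i=1$, $\hat l=(50,55,60,65,70)$ kWh, $a=0.04$ and $p_0=5$. The constraints in Table I of that paper are inactive in the cases considered.

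On any connected graph, the mass dynamics has $31$ equilibria $m^S$. From almost every initial state, it selects one of the five with a single candidate. The winner holds the mass $5+\sqrt{21}\approx9.583$, and each other user holds about $0.104$. Every $z_i$ tends to about $4.79$, so $n_i=5$. The actions tend to $(41.5,46.4,51.3,56.2,61.1)$ kWh, with total $256.7$ kWh.

Now let user 5 leave, with the graph remaining connected. If the others kept the value $N=5$, their steady-state estimates would be $245.5$ kWh while their actual total would be $196.4$ kWh. With the counter and random first phases, Corollary \ref{co_change} applies. Every $z_i$ moves to $(4+\sqrt{13})/2\approx3.80$, so $n_i=4$. The estimates and the total both tend to $200$ kWh, the equilibrium value of the new game.

\section{Conclusions and Future Work}\label{s_con}
On connected undirected graphs, the number of players need not be supplied to a distributed Nash seeking strategy. A scalar equation with a non-monotone nonlinearity elects a leader and reveals the size of the network. It does so from almost every initial state, and in polynomial time outside an exponentially small set. Symmetry prevents a guarantee for all initial states.

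The following questions remain open.
\begin{enumerate}
\item The polynomial in \eqref{e_time} is not claimed to be optimal. What is the smallest counting time that an anonymous strategy with bounded gains can achieve?
\item Part 3) of Theorem \ref{th_count} concerns disturbances after the election. How large may they be during the election?
\item Is there a similar counter for unbalanced directed graphs?
\end{enumerate}

\end{document}
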